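# Swap Regret Minimization: Linear-Time Design and Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with small swap regret or internal regret is the standard route to correlated equilibria. With $n$ actions and $T$ rounds, the classical algorithms attain swap regret $O(\sqrt{nT\log n})$, but they compute the stationary distribution of an $n$-state Markov chain in every round. External regret, in contrast, needs only $O(n)$ operations per round. We close this gap. For full information, we give an elementary algorithm with swap regret $O(\sqrt{nT\log n})$ against adaptive adversaries, whose first $t$ rounds take $O(nt)$ operations for every horizon. With another stepsize it has internal regret $O(\sqrt{T\log n})$. We also prove that this swap regret requires reading $n/\mathrm{polylog}(n)$ losses per round. For bandit feedback, we obtain swap regret $O(n\sqrt{T\log n})$ in $\widetilde O(\sqrt n)$ amortized time per round. Both algorithms adapt the warm start and the sampled Neumann series used in bilevel optimization, and neither needs the chain to mix quickly.

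## 1 Introduction

Swap regret is a basic performance measure in repeated games and forecasting (Foster & Vohra, 1997; Hart & Mas-Colell, 2000; Blum & Mansour, 2007). In round $t$, a learner plays an action $a_t\in[n]$ against a loss vector $\ell_t\in[0,1]^n$. Let $\Phi_d$ be the set of maps $\phi:[n]\to[n]$ that move at most $d$ actions, and define

$$
\mathrm{Reg}_d=\max_{\phi\in\Phi_d}\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(\phi(a_t))\big).\tag{1}
$$

Then $\mathrm{Reg}_1$ is the *internal regret* and $\mathrm{Reg}_n$ is the *swap regret*.

The known algorithms with $\sqrt T$ regret have two levels. The upper level updates a stochastic matrix $Q_t$ by external-regret learning. The lower level solves $p_t=p_tQ_t$, and the action is drawn from $p_t$. The lower level is the bottleneck, and attempts to cheapen it have weakened the guarantee. The adaptive procedure of Hart & Mas-Colell (2000) takes $O(n)$ time per round, but it does not have small regret against arbitrary opponents. The power iteration method of Greenwald et al. (2008) takes $O(n^2)$ time and converges more slowly.

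- Our first question is whether the classical swap and internal regret bounds can be attained in $O(n)$ time per round, the time needed to read $\ell_t$.

Under *bandit* feedback only $\ell_t(a_t)$ is observed. Exponential weights for external regret can then be run in $O(\log n)$ time per round. Swap-regret algorithms still solve for a stationary distribution in every round (Ito, 2020; Jin et al., 2021).

- Our second question is whether bandit swap regret $\widetilde O(n\sqrt T)$ can be attained in time sublinear in $n$ per round.

**Table 1.** Swap regret and amortized time per round.

| Feedback | Algorithm | Swap regret | Time |
|---|---|---|---|
| Full | Blum & Mansour (2007), Gaussian elimination | $O(\sqrt{nT\log n})$ | $O(n^3)$ |
| Full | The same, with the solver of Cohen et al. (2018)† | $O(\sqrt{nT\log n})$ | $\widetilde O(n^2)$ |
| Full | Ito (2020), with the dynamic inverse of van den Brand et al. (2019)† | $O(\sqrt{nT\log n})$ | $O(n^{1.53})$ |
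| Full | Ito (2020), with the averaging of Zhang et al. (2024)† | $O(\sqrt{nT\log n})$ | $O(n+\sqrt{T/n})$ |
| Full | **LinSwap (this paper)** | $O(\sqrt{nT\log n})$ | $O(n)$ |
| Bandit | Ito (2020) or Jin et al. (2021), with the solver of Cohen et al. (2018)† | $\widetilde O(n\sqrt T)$ | $\widetilde O(n^2)$ |
| Bandit | **BanditSwap (this paper)** | $O(n\sqrt{T\log n})$ | $\widetilde O(\sqrt n)$ |

† Baselines that we form by combining published tools. $\widetilde O$ hides powers of $\log(nT)$.

### 1.1 Main Contributions

We answer both questions positively. Our starting point is the treatment of bilevel optimization by Ji, Yang & Liang (2021). They carry the lower-level computation over from earlier outer iterations and charge its error to the movement of the outer variable. The inner loop then no longer grows with the target accuracy. They also apply an inverse through a truncated Neumann series with independently sampled factors. Their error recursion relies on strong convexity, which makes the inner iteration a contraction. Our chain may mix arbitrarily slowly, so we need substitutes for that step.

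For full information, we carry over an *inverse*. We write the current chain as a mixture of an outdated chain, whose resolvent is stored, and a correction that is itself a stochastic matrix. Every term of the resulting Neumann series can be sampled by a random walk, and $n$ terms suffice for every horizon. To our knowledge, this gives the first algorithm with linear time per round and $\sqrt T$ swap or internal regret. We complement it with a lower bound showing that its time is optimal for swap regret up to logarithmic factors.

For bandit feedback, we carry over the *solution* and start a short walk from it. A single bandit update can move the stationary distribution by a constant. We prove that its total movement is nevertheless as small as under full information, and we charge the tracking errors to this movement.

### 1.2 Related Work

**Internal and swap regret.** The bounds $O(\sqrt{T\log n})$ and $O(\sqrt{nT\log n})$ appear in Stoltz & Lugosi (2005) and Blum & Mansour (2007). Ito (2020) proved that the latter is tight for a range of horizons. He also gave the reduction that updates one sampled row per round, which is our outer loop. The algorithms of Dagan et al. (2024) and Peng & Rubinstein (2024) need no fixed points, but their guarantee of regret $\epsilon T$ requires a horizon exponential in $1/\epsilon$. Our lower bound adapts the tree-shaped loss sequences of these two papers.

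**Cost of the fixed point.** Hazan & Kale (2007) showed that regret minimization and approximate fixed points are equivalent up to polynomial factors. Greenwald et al. (2008) and Mohri & Yang (2017) studied power iterations, and the former also traded regret for time by using outdated fixed points. Zhang et al. (2024) observed that a uniformly chosen iterate of a map is an approximate fixed point in expectation. We use their telescoping argument. On its own, it requires a number of inner steps that grows like $\sqrt T$.

**Warm starts and linear systems.** Randomly truncated Neumann series were used in bilevel optimization by Ghadimi & Wang (2018), and their evaluation by random walks goes back to Forsythe & Leibler (1950). Suonperä & Valkonen (2026) give a recent treatment of tracking inequalities. Correcting an inverse only where the data have changed appreciably is the partial updating of Karmarkar (1984). Chen & Peng (2020) used the Markov chain tree theorem to prove stability of swap-regret dynamics under full information. Our bandit loss estimator and its exponential moment bound follow Neu (2015).

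## 2 Algorithms

Throughout, $n\ge2$, distributions are row vectors, $e_i$ is the $i$-th unit column vector, and $U$ is the matrix with all entries $1/n$.

Both algorithms start from $Q_1=(1-\frac1n)I+\frac1nU$. In round $t$, an inner loop produces a random index $i_t$, whose conditional law we denote by $p_t$. The learner plays $a_t\sim Q_t(i_t,\cdot)$, forms a vector $g_t\ge0$, and changes only row $i_t$:

$$
Q_{t+1}(i_t,j)=\frac{Q_t(i_t,j)e^{-\eta g_t(j)}}{\sum_kQ_t(i_t,k)e^{-\eta g_t(k)}}.\tag{2}
$$

The vector $p_t$ is never computed. Its quality is measured by the residual

$$r_t=\tfrac12\|p_t(I-Q_t)\|_1.$$

### 2.1 Algorithm for Full Information

LinSwap keeps an outdated copy $\widetilde Q_t$ of $Q_t$, and refreshes a row of the copy once that row has been updated $n$ times. With $\alpha=1-e^{-n\eta}$, define

$$
R_t=\alpha\big(I-(1-\alpha)\widetilde Q_t\big)^{-1},\qquad N_t=\frac{Q_t-(1-\alpha)\widetilde Q_t}{\alpha}.\tag{3}
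$$

The matrix $R_t$ holds the work done in earlier rounds, and $N_t$ holds the part that this work does not cover.

> **Algorithm 1: LinSwap**
>
> **Input:** stepsize $\eta$. Set $Q=\widetilde Q=Q_1$, define $R,N$ by (3), and set $i_0=1$ and $c_1=\dots=c_n=0$.
>
> **For** $t=1,\dots,T$:
> 1. Set $x=i_{t-1}$, and draw $k$ uniformly from $\{0,\dots,n-1\}$.
> 2. Repeat $k$ times: replace $x$ by a draw from $R(x,\cdot)$, and then by a draw from $N(x,\cdot)$.
> 3. Draw $i_t\sim R(x,\cdot)$, play $a_t\sim Q(i_t,\cdot)$, and observe $\ell_t$. Write $i=i_t$.
> 4. Apply (2) with $g_t=\ell_t$, and increase $c_i$ by one.
> 5. If $c_i=n$, *refresh* row $i$: with $h=Q(i,\cdot)-\widetilde Q(i,\cdot)$, set
> $$R\leftarrow R+\frac{(1-\alpha)(Re_i)(hR)}{\alpha-(1-\alpha)hRe_i},\qquad \widetilde Q(i,\cdot)\leftarrow Q(i,\cdot),\qquad c_i\leftarrow0.$$
> 6. Recompute row $i$ of $N$ from (3).

**Proposition 1.** *In Algorithm 1, the stored matrices satisfy (3) and are stochastic. Moreover,*

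$$p_t(I-Q_t)=\frac\alpha n\,e_{i_{t-1}}^\top\big(I-(R_tN_t)^n\big),$$

*and hence $r_t\le\eta$.*

One pass through step 2 simulates $1/\alpha$ steps of $Q_t$ on average. A longer horizon demands a smaller residual, but it also makes $\eta$ smaller and each pass longer. The two effects cancel.

### 2.2 Algorithm for Bandit Feedback

A bandit update may change an entry by a constant factor, which can make refreshing an inverse too expensive. BanditSwap instead starts its walk from an earlier stationary distribution. Let $P_t=(1-\eta)Q_t+\eta U$, and let $\pi_t$ be the stationary distribution of $P_t$.

> **Algorithm 2: BanditSwap**
>
> **Input:** stepsize $\eta\le1/2$. Set $K=\lceil\sqrt n\rceil$ and $B=nK$.
>
> **For** $t=1,\dots,T$:
> 1. If $t=1$, let $y_t$ be uniform. If $t>1$ and $B$ divides $t-1$, compute a distribution $y_t$ with $\|y_t-\pi_t\|_1\le\eta$. Otherwise keep $y_t=y_{t-1}$.
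> 2. Draw $x\sim y_t$, and draw $k$ uniformly from $\{0,\dots,K-1\}$. Let $i_t$ be the result of $k$ steps of $P_t$ from $x$.
> 3. Play $a_t\sim Q_t(i_t,\cdot)$, and observe $\ell_t(a_t)$.
> 4. Apply (2) with $g_t(j)=\dfrac{\ell_t(j)\mathbf 1\{a_t=j\}}{Q_t(i_t,j)+\eta}$.

**Proposition 2.** *Algorithm 2 satisfies $r_t\le\eta+\|y_t-\pi_t\|_1/K$. Consequently,*

$$\sum_{t=1}^Tr_t\le2\eta T+n\sum_{t=1}^T\|\pi_{t+1}-\pi_t\|_1.$$

With a cold start, the same argument gives only $r_t\le\eta+2/K$, so $K$ would have to grow with $T$.

## 3 Definitions and Assumptions

We allow the adversary to see the learner's entire memory.

**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that $\mathcal F_t$ determines the earlier rounds, the vector $\ell_t$, and the learner's memory just before the walk of round $t$. The random numbers used to draw $i_t$ and $a_t$ are independent of $\mathcal F_t$.

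**Definition 1.** Time is the number of operations on real numbers. Arithmetic, comparison, rounding, exponentiation, memory access and a uniform random draw each cost one unit.

For $d\in[n]$ and $\delta\in(0,1]$, we write

$$\Lambda=2d\log n+\log(8/\delta).$$

The bandit analysis uses two published results. The full-information analysis uses neither.

**Fact 1** (Markov chain tree theorem; see Anantharam & Tsoucas, 1989). *Let $P$ be a stochastic matrix with positive entries. Consider all rooted spanning trees $\tau$ on $[n]$, with edges directed toward the root, and let $\nu(\tau)\propto\prod_{(i,j)\in\tau}P(i,j)$. The law of the root under $\nu$ is the stationary distribution of $P$.*

**Fact 2** (Cohen et al., 2016; 2018). *Let $\gamma,\epsilon\in(0,1)$, and let $P$ be an $n\times n$ stochastic matrix with all entries at least $\gamma/n$. There is a randomized algorithm running in time $n^2\log^{O(1)}(n/(\gamma\epsilon))$ that, with probability at least $1/2$, returns a vector within $\ell_1$ distance $\epsilon$ of the stationary distribution of $P$.*

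## 4 Main Results for Swap Regret Minimization

### 4.1 Full Information

**Theorem 1 (LinSwap).** *Under Assumption 1, run Algorithm 1 with $\eta=\sqrt{\Lambda/T}$. With probability at least $1-\delta$,*

$$\mathrm{Reg}_d\le5\sqrt{T\Lambda}.$$

*In every execution, the costs are as follows.*

- *Time: $O(nt)$ for the first $t$ rounds, for every $t\le T$, including initialization.*
- *Memory: $O(n^2)$.*

The choices $d=n$ and $d=1$ give the swap and internal regret bounds in the abstract. The constant in the running time is absolute. In particular, it does not depend on $T$, on $\delta$ or on a mixing time.

A learner might hope to be faster still by ignoring most of each loss vector. The next result rules this out. It allows the learner to read, adaptively, any entries from rounds in which it has already played.

**Theorem 2.** *Let $n\ge4$, $\lambda=\lfloor\log_2n\rfloor$, and $T=2^{\lambda-1}H$ for an integer $H\ge1$. Suppose that on every loss sequence a learner reads at most $qT$ entries in expectation, where $16(q+1)H\lambda\le n$. Then, on some fixed loss sequence,*

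$$\mathbb E\,\mathrm{Reg}_n\ge\frac{T}{8\lambda^4}.$$

*Consequently, a learner with $\mathbb E\,\mathrm{Reg}_n=O(\sqrt{nT\log n})$ for all $T\le n^2$ needs amortized time $\Omega(n/\log^{10}n)$ per round at some such horizon.*

LinSwap with $\delta=1/T$ is such a learner, so its time is optimal up to logarithmic factors.

LinSwap outputs actions. In some formulations, the learner must instead announce a mixed strategy before the adversary chooses $\ell_t$. We do not obtain linear time in that model, but the same splitting removes the linear solve from each round.

**Proposition 3.** *Take $\delta=1$. There is a deterministic learner that announces distributions $p_t$, spends $O(n^2t)$ time on the first $t$ rounds, and for every loss sequence satisfies*

$$\max_{\phi\in\Phi_d}\sum_{t=1}^T\sum_ip_t(i)\big(\ell_t(i)-\ell_t(\phi(i))\big)\le\tfrac52\sqrt{T\Lambda}.$$

### 4.2 Bandit Feedback

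We first bound the movement of the lower-level solution that appears in Proposition 2.

**Proposition 4.** *Under Assumption 1, with probability at least $1-e^{-\Lambda}$, Algorithm 2 satisfies*

$$\sum_{t=1}^T\|\pi_{t+1}-\pi_t\|_1\le6\eta T+2\Lambda.$$

The expected logarithmic change of the updated entry can be of order $n\eta$, so an entrywise perturbation bound would lose a factor of $n$. We avoid this loss because each spanning tree uses at most one edge from the updated row.

**Theorem 3 (BanditSwap).** *Under Assumption 1, let $T\ge n\Lambda$ and run Algorithm 2 with $\eta=\sqrt{\Lambda/(nT)}$. With probability at least $1-\delta$,*

$$\mathrm{Reg}_d\le15\sqrt{nT\Lambda}.$$

*The costs are as follows.*

- *Initialization: $O(n^2)$.*
- *Expected amortized time per round: $\sqrt n\,\log^{O(1)}(nT)$.*

For $T<n\Lambda$ the regret bound holds for any learner. For swap regret, the condition $T\ge n\Lambda$ makes the initialization cost negligible.

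## 5 Applications to Correlated Equilibria

Consider a game with $m$ players, $n$ actions each, and utilities $u_k\in[0,1]$. A distribution over action profiles is an $\epsilon$-correlated equilibrium if no player gains more than $\epsilon$ in expectation by applying a map $\phi$ to its own action.

**Corollary 1.** *For $\epsilon\in(0,1)$, with probability at least $1-\delta$, uncoupled play finds an $\epsilon$-correlated equilibrium using*

$$O\Big(\frac{n\,(n\log n+\log(m/\delta))}{\epsilon^2}\Big)$$

*operations and utility evaluations per player.*

*Proof.* Player $k$ runs LinSwap with $d=n$, confidence parameter $\delta/m$ and losses $\ell_t(j)=1-u_k(j,a_t^{-k})$. The players randomize independently, so Assumption 1 holds with the opponents' current actions included in $\mathcal F_t$. Take $T=\lceil25\Lambda/\epsilon^2\rceil$. By Theorem 1 and a union bound, all swap regrets are at most $\epsilon T$. This says exactly that the empirical distribution of play is an $\epsilon$-correlated equilibrium. ∎

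For every accuracy, each player's computation is therefore proportional to the number of utilities that it evaluates.

## 6 Conclusion

Swap regret and internal regret can be minimized at their classical rates with the same amortized time per round as external regret, up to a constant. Under bandit feedback, sublinear time suffices. In both cases the saving comes from reusing earlier lower-level work and sampling the correction. Our bounds count real-number operations, and we have not analyzed finite precision. It remains open whether linear time is possible when mixed strategies must be announced, and whether $\sqrt n$ can be improved for bandits.

## References

- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- J. van den Brand, D. Nanongkai and T. Saranurak. Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds. *FOCS*, 2019.
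- X. Chen and B. Peng. Hedging in games: Faster convergence of external and swap regrets. *NeurIPS*, 2020.
- M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS*, 2016.
- M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*, 2018.
- Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.
- G. Forsythe and R. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 1950.
- D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 1997.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
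- A. Greenwald, Z. Li and W. Schudy. More efficient internal-regret-minimizing algorithms. *COLT*, 2008.
- S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
- E. Hazan and S. Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. *NIPS*, 2007.
- S. Ito. A tight lower bound and efficient reduction for swap regret. *NeurIPS*, 2020.
- K. Ji, J. Yang and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. *ICML*, 2021.
- C. Jin, Q. Liu, Y. Wang and T. Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
- N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 1984.
- M. Mohri and S. Yang. Online learning with transductive regret. *NIPS*, 2017.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NIPS*, 2015.
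- B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. *Machine Learning*, 2005.
- E. Suonperä and T. Valkonen. Single-loop approaches to nonsmooth bilevel optimisation. arXiv:2606.19143, 2026.
- M. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Transactions on Software Engineering*, 1991.
- B. H. Zhang, I. Anagnostides, G. Farina and T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. *NeurIPS*, 2024.

# Supplementary Materials

## A Supporting Lemmas

Write $q_t=Q_t(i_t,\cdot)$. A map in $\Phi_d$ is determined by a list of $d$ pairs $(i,\phi(i))$. Hence $|\Phi_d|\le n^{2d}$ and $|\Phi_d|e^{-\Lambda}\le\delta/8$.

The first lemma is the usual exponential weights bound, summed over rows.

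**Lemma 1.** *For every $\phi\in\Phi_d$, the update (2) satisfies*

$$\sum_t\big(\langle q_t,g_t\rangle-g_t(\phi(i_t))\big)\le\frac\Lambda\eta+\frac\eta2\sum_t\sum_jq_t(j)g_t(j)^2.$$

*Proof.* Let $\Psi_t=-\sum_i\log Q_t(i,\phi(i))\ge0$. The off-diagonal entries of $Q_1$ equal $n^{-2}$, and its diagonal entries are at least $1-1/n$. Thus $\Psi_1\le2d\log n+2\le\Lambda$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\log u\le u-1$, we get

$$
\begin{aligned}
\Psi_{t+1}-\Psi_t&=\eta g_t(\phi(i_t))+\log\sum_jq_t(j)e^{-\eta g_t(j)}\\
&\le\eta g_t(\phi(i_t))-\eta\langle q_t,g_t\rangle+\frac{\eta^2}2\sum_jq_t(j)g_t(j)^2.
\end{aligned}
$$

Sum over $t$ and divide by $\eta$. ∎

The second lemma shows how the residuals enter the regret.

**Lemma 2.** *Under Assumption 1, with probability at least $1-\delta/8$,*

$$\mathrm{Reg}_d\le\max_{\phi\in\Phi_d}\sum_t\big(\ell_t(a_t)-\ell_t(\phi(i_t))\big)+\sum_tr_t+\sqrt{2T\Lambda}.$$

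*Proof.* Fix $\phi$, and let $X_t=\ell_t(\phi(i_t))-\ell_t(\phi(a_t))\in[-1,1]$. Given $\mathcal F_t$, the laws of $i_t$ and $a_t$ are $p_t$ and $p_tQ_t$. Their total variation distance is $r_t$, so $\mathbb E[X_t\mid\mathcal F_t]\le r_t$. By the Azuma–Hoeffding inequality, $\sum_tX_t\le\sum_tr_t+\sqrt{2T\Lambda}$ except with probability $e^{-\Lambda}$. Take a union bound over $\Phi_d$ and substitute into (1). ∎

We also use the following consequence of Markov's inequality. If each $X_t$ is $\mathcal F_{t+1}$-measurable, then

$$
\mathbb E[e^{X_t}\mid\mathcal F_t]\le1\ \text{ for all }t\quad\Longrightarrow\quad\Pr\Big(\sum_tX_t>\Lambda\Big)\le e^{-\Lambda}.\tag{4}
$$

## B Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

Every row of $\widetilde Q_t$ is a past row of $Q$, so $\widetilde Q_t$ is stochastic. Therefore $I-(1-\alpha)\widetilde Q_t$ is invertible, and

$$\alpha\big(I-(1-\alpha)\widetilde Q_t\big)^{-1}=\alpha\sum_{k\ge0}(1-\alpha)^k\widetilde Q_t^k$$

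is stochastic. A refresh subtracts $(1-\alpha)e_ih$ from $I-(1-\alpha)\widetilde Q$, and step 5 is the Sherman–Morrison formula for this change. Its denominator is nonzero because the new matrix is also invertible. Only row $i_t$ of $Q$ or $\widetilde Q$ changes in round $t$, so step 6 keeps $N$ correct. Thus (3) holds throughout.

The denominator in (2) is at most one, and $g_t\le1$. Hence an update multiplies each entry of its row by at least $e^{-\eta}$. At the start of a round, every row has had fewer than $n$ updates since it was last copied. It follows that, entrywise,

$$Q_t\ge e^{-n\eta}\widetilde Q_t=(1-\alpha)\widetilde Q_t.$$

So $N_t\ge0$, and its rows sum to one by (3).

Since $I-Q_t=I-(1-\alpha)\widetilde Q_t-\alpha N_t$, we have

$$R_t(I-Q_t)=\alpha(I-R_tN_t).\tag{5}$$

Steps 1–3 give $p_t=\frac1n\sum_{k=0}^{n-1}e_{i_{t-1}}^\top(R_tN_t)^kR_t$. Multiply by $I-Q_t$ and apply (5). The sum telescopes to the stated identity. Its right-hand side is $\alpha/n$ times a difference of two distributions, so $r_t\le\alpha/n\le\eta$. ∎

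### B.2 Proof of Proposition 2

Here $p_t=\frac1K\sum_{k<K}y_tP_t^k$. Since $\pi_tP_t=\pi_t$,

$$p_t(I-P_t)=\frac1Ky_t(I-P_t^K)=\frac1K(y_t-\pi_t)(I-P_t^K).$$

A stochastic matrix does not increase the $\ell_1$ norm of a row vector, so this vector has norm at most $2\|y_t-\pi_t\|_1/K$. Also,

$$\|p_t(P_t-Q_t)\|_1=\eta\|p_tU-p_tQ_t\|_1\le2\eta.$$

Together these prove the first claim.

Split the rounds into blocks of length $B$, and let $s$ be the first round of the block containing $t$. Then

$$\|y_t-\pi_t\|_1\le\eta+\sum_{u=s}^{t-1}\|\pi_{u+1}-\pi_u\|_1.$$

This also holds in the first block, because $P_1$ is doubly stochastic and so $y_1=\pi_1$. When we sum over $t$, each increment is counted at most $B$ times. The second claim follows from $B/K=n$ and $K\ge1$. ∎

## C Proofs of Theorem 1 and Proposition 3

### C.1 Proof of Theorem 1

**Regret.** Given $\mathcal F_t$ and $i_t$, the variable $\ell_t(a_t)\in[0,1]$ has mean $\langle q_t,\ell_t\rangle$. By the Azuma–Hoeffding inequality, except with probability $e^{-\Lambda}$,

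$$\sum_t\ell_t(a_t)\le\sum_t\langle q_t,\ell_t\rangle+\sqrt{T\Lambda/2}.$$

Combine this with Lemmas 1 and 2 and Proposition 1. With probability at least $1-\delta$,

$$\mathrm{Reg}_d\le\sqrt{T\Lambda/2}+\frac\Lambda\eta+\frac{\eta T}2+\eta T+\sqrt{2T\Lambda}\le5\sqrt{T\Lambda}.$$

**Time.** We keep an alias table for each row of $Q$, $N$ and $R$. Such a table is built in $O(n)$ time and gives a sample in $O(1)$ time (Vose, 1991).

Outside step 5, a round makes at most $2n$ draws from these tables, and it rebuilds one row of $Q$ and one row of $N$. This costs $O(n)$. A refresh costs $O(n^2)$, including new tables for all rows of $R$. The counters gain one unit per round and lose $n$ units per refresh. Hence the first $t$ rounds contain at most $t/n$ refreshes, which cost $O(nt)$ in total.

For the initialization, note that $N_1=Q_1$ and

$$R_1=bI+(1-b)U,\qquad b=\frac{\alpha}{\alpha+(1-\alpha)/n}\in(0,1].$$

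Rows of this form can be sampled in $O(1)$ time without being stored. We write out a row of $Q$, $\widetilde Q$ and $N$ when it is first updated, and we write out $R$ at the first refresh. These costs are within the bounds above. The memory consists of a constant number of $n\times n$ arrays. ∎

### C.2 Proof of Proposition 3

Let $\eta=\sqrt{\Lambda/T}$, and maintain (3) with $\alpha=1-e^{-\eta}$. Announce $p_t=e_1^\top R_t$. As in Blum & Mansour (2007), update *every* row $i$ by exponential weights with loss vector $p_t(i)\ell_t$. Add $p_t(i)$ to $c_i$, and then refresh each row with $c_i\ge1$.

The counters gain one unit per round in total. So $t$ rounds contain at most $t$ refreshes and cost $O(n^2t)$.

All counters are below one at the start of a round, which gives $Q_t\ge e^{-\eta}\widetilde Q_t$. Thus $N_t$ is stochastic, and (5) gives $r_t\le\alpha\le\eta$. Applying the calculation of Lemma 1 to all rows gives

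$$\sum_t\Big(\langle p_tQ_t,\ell_t\rangle-\sum_ip_t(i)\ell_t(\phi(i))\Big)\le\frac\Lambda\eta+\frac\eta2\sum_{t,i}p_t(i)^2\le\frac\Lambda\eta+\frac{\eta T}2.$$

Adding $\sum_t\langle p_t-p_tQ_t,\ell_t\rangle\le\eta T$ proves the claim. ∎

## D Proof of Theorem 2

**Construction.** Take a complete binary tree of depth $D=\lambda-1$, with the root at depth zero. Give each of its $2^D-1$ internal nodes its own action. The remaining $M\ge n/2$ actions form a pool. Give each leaf an independent uniformly random action from the pool. Independently, *cut* each internal node with probability $1/(2D)$.

The leaves are visited from left to right, each for a phase of $H$ rounds. A phase is *dead* if its leaf lies in the right subtree of a cut node, and *live* otherwise. In a live phase, the action of the depth-$k$ node on the path to the current leaf has score $k+1$, for $0\le k\le D$. All other scores are zero, including every score in a dead phase. Losses equal $1-\text{score}/\lambda$.

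Let $S=\lambda\,\mathrm{Reg}_n$ and $s=\mathbb ES$. We count the following rounds.

- $W$ is the number of live rounds. A leaf has $D$ proper ancestors, so $\mathbb EW\ge T/2$.
- For an internal node $v$, $X_v$ and $Y_v$ are the numbers of live rounds in its left and right subtrees in which its action is played. Put $X=\sum_vX_v$ and $Y=\sum_vY_v$.
- $Z$ is the number of live rounds in which the current leaf's action is played.

**Three swaps.** First, map the action of each cut node $v$ to that of its left child. This gains one in each round counted by $X_v$. It never loses, because the right subtree of $v$ is dead and the action of $v$ scores zero outside its subtree. Whether $v$ is cut affects only rounds after its left subtree, so it is independent of $X_v$. Hence

$$\mathbb EX\le2Ds.\tag{6}$$

Second, map the action of every internal node to that of its right child. This gains one in the rounds counted by $Y$, loses at most $D$ in those counted by $X$, and loses nothing elsewhere. Thus $S\ge Y-DX$, and (6) gives

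$$\mathbb EY\le(1+2D^2)s.\tag{7}$$

Third, map every action to that of the root. The root scores one in every live round. The learner scores at most $\lambda$ in the rounds counted by $X+Y+Z$, and zero elsewhere. Therefore

$$S\ge W-\lambda(X+Y+Z).\tag{8}$$

**Finding a leaf's action.** Say that the learner *touches* a pool action in a phase if, during that phase, it plays the action or reads its loss in a round of that phase. Fix the learner's random numbers, the cuts, a live leaf, and the actions of all other leaves.

Until the learner touches this leaf's action, its observations do not depend on that action. It therefore follows a fixed list of $k\le M$ distinct pool actions, and it touches the leaf's action with probability $k/M$. The $j$-th action on the list is touched with probability at least $1-(j-1)/M$. So the expected number of touches is at least $k/2$, and the probability of touching the leaf's action is at most $2/M$ times this number.

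There are at most $(q+1)T$ touches in expectation over all phases, and each phase contributes at most $H$ to $Z$. Hence

$$\mathbb EZ\le\frac{2H(q+1)T}{M}\le\frac{T}{4\lambda}.\tag{9}$$

**Conclusion.** Take expectations in (8), and use (6), (7) and (9):

$$\frac T4\le\big(1+\lambda(2D^2+2D+1)\big)s\le2\lambda^3s.$$

Thus $\mathbb E\,\mathrm{Reg}_n\ge T/(8\lambda^4)$. The random sequence is independent of the learner, so some fixed sequence satisfies the same bound.

For the last assertion, suppose that $\mathbb E\,\mathrm{Reg}_n\le C\sqrt{nT\log n}$, and take $H=\lceil256C^2\lambda^8\log n\rceil$. Then $T\le n^2$ for large $n$. Since $T>nH/4$, we have $T/(8\lambda^4)>C\sqrt{nT\log n}$. The condition on $q$ must therefore fail, and

$$q+1>\frac n{16H\lambda}=\Omega\Big(\frac n{\log^{10}n}\Big).\qquad∎$$

## E Proofs of Proposition 4 and Theorem 3

Put $\xi_t=\eta g_t(a_t)$. The definition of $g_t$ gives $0\le\xi_t\le1$ and $q_t(a_t)g_t(a_t)\le1$.

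### E.1 Proof of Proposition 4

The denominator in (2) equals $1-q_t(a_t)(1-e^{-\xi_t})$. It lies in $[1-\eta,1]$, because $q_t(a_t)\xi_t\le\eta$. Hence

$$1-\xi_t\mathbf 1\{j=a_t\}\le\frac{Q_{t+1}(i_t,j)}{Q_t(i_t,j)}\le\frac1{1-\eta}.$$

This interval contains one, so the same bounds hold for $P_{t+1}(i_t,j)/P_t(i_t,j)$. All other rows are unchanged.

Let $\nu_t$ be the tree distribution of Fact 1 for $P_t$, and let $w_t(i,j)$ be the probability under $\nu_t$ that the tree contains the edge $(i,j)$. A tree has at most one edge leaving any given vertex. This has two consequences. First, $\sum_jw_t(i,j)\le1$. Second, the unnormalized weight of a tree $\tau$ changes by a factor between $1-\xi_t\mathbf 1\{(i_t,a_t)\in\tau\}$ and $1/(1-\eta)$. After normalization,

$$\nu_{t+1}(\tau)\ge\big(1-\eta-\xi_t\mathbf 1\{(i_t,a_t)\in\tau\}\big)\nu_t(\tau).$$

Define $\theta_t=\xi_tw_t(i_t,a_t)\in[0,1]$. Since $\pi_t$ is a marginal of $\nu_t$,

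$$\|\pi_{t+1}-\pi_t\|_1\le2\sum_\tau\big(\nu_t(\tau)-\nu_{t+1}(\tau)\big)^+\le2\eta+2\theta_t.\tag{10}$$

Furthermore,

$$\mathbb E[\theta_t\mid\mathcal F_t,i_t]=\sum_jq_t(j)\frac{\eta\,\ell_t(j)}{q_t(j)+\eta}\,w_t(i_t,j)\le\eta.$$

As $e^\theta\le1+2\theta$ on $[0,1]$, we may apply (4) to $\theta_t-2\eta$. This gives $\sum_t\theta_t\le2\eta T+\Lambda$, except with probability $e^{-\Lambda}$. Summing (10) completes the proof. ∎

### E.2 Proof of Theorem 3

Let $G=\sqrt{nT\Lambda}=n\eta T=\Lambda/\eta$. The condition $T\ge n\Lambda$ gives $n\Lambda\le G$ and $\eta\le1/n\le1/2$.

**Loss estimates.** For $z=\eta\ell_t(j)/q_t(j)$, we have

$$\frac{\eta\ell_t(j)}{q_t(j)+\eta}\le\frac z{1+z}\le\log(1+z).$$

Therefore $e^{\eta g_t(j)}\le1+\eta\ell_t(j)\mathbf 1\{a_t=j\}/q_t(j)$. Taking expectations over $a_t$ gives

$$\mathbb E[e^{\eta g_t(j)}\mid\mathcal F_t,i_t]\le e^{\eta\ell_t(j)},\qquad\mathbb E[e^{\xi_t}\mid\mathcal F_t,i_t]\le1+n\eta\le e^{n\eta}.$$

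Apply (4) and a union bound over $\Phi_d$. Except with probability $\delta/4$, for every $\phi\in\Phi_d$,

$$\sum_t\big(g_t(\phi(i_t))-\ell_t(\phi(i_t))\big)\le\frac\Lambda\eta=G,\qquad\sum_t\xi_t\le n\eta T+\Lambda\le\tfrac32G.\tag{11}$$

**Regret.** We have $\ell_t(a_t)=\langle q_t,g_t\rangle+\xi_t$ and $\eta\sum_jq_t(j)g_t(j)^2\le\xi_t$. Lemma 1 and (11) therefore give

$$\sum_t\big(\ell_t(a_t)-\ell_t(\phi(i_t))\big)\le2G+\frac32\sum_t\xi_t\le\frac{17}4G.$$

By Propositions 2 and 4, except with probability $\delta/8$,

$$\sum_tr_t\le2\eta T+6n\eta T+2n\Lambda\le9G.$$

Finally, $\sqrt{2T\Lambda}\le G$. Lemma 2 now gives $\mathrm{Reg}_d\le15G$, with total failure probability at most $\delta/2$.

**Time.** Store the unnormalized weights of each row of $Q_t$ in a binary tree of partial sums. Building these trees takes $O(n^2)$ time. Update (2) changes a single weight, so an update or a draw costs $O(\log n)$. Keep an alias table for $y_t$. Steps 2–4 then cost $O(K\log n)$ per round.

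To implement step 1, form $P_t$ and apply Fact 2 with $\gamma=\eta$ and $\epsilon=\eta^2/4$. Replace negative entries of the output by zero, and normalize to obtain a distribution $y$. Accept if $\|y-yP_t\|_1\le\eta^2$. If normalization is impossible or the test fails, repeat.

When the solver succeeds, $\|y-\pi_t\|_1\le\eta^2/2$, so the test is passed. Conversely, $y-\pi_t$ sums to zero, so

$$\|(y-\pi_t)P_t\|_1\le(1-\eta)\|y-\pi_t\|_1.$$

Every accepted $y$ thus satisfies $\|y-\pi_t\|_1\le\|y-yP_t\|_1/\eta\le\eta$, as required.

The expected number of attempts is at most two. Each costs $n^2\log^{O(1)}(nT)$, since $1/\eta\le\sqrt{nT}$. This computation takes place at most $T/B$ times. The expected amortized time per round is therefore

$$O(K\log n)+\frac{n^2\log^{O(1)}(nT)}{nK}=\sqrt n\,\log^{O(1)}(nT).\qquad∎$$
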